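# How Much Training Can Lightweight Pruning Skip? The Cost of Early Scoring in Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Lightweight dataset pruning stops training early and tries to select the examples that a full run would have scored highest. We study how well this can be done for the Dyn-Unc and DUAL scores with a fixed window length. The model is binary logistic regression on inputs of norm at most one, trained by full-batch gradient descent with step sizes at most one. Suppose a rule sees only recorded predictions, skips a fraction $\delta$ of the total step size $\tau$, and keeps a fraction $\rho$ of the data. For sufficiently accurate records, truncating the score loses $O(\sqrt{\delta/\rho})$ in full-training score per kept example. Our main result is that **every** such rule loses $\Omega(\min\{1,\sqrt{\delta/\rho}\})$ on some separable dataset in $\mathbb R^4$. Both bounds hold for large $\tau$ and at least $\sqrt\tau$ examples, whenever $\delta,\rho\le 1/2$ exceed $\tau^{-1/2}$ by a factor polylogarithmic in the number of epochs and the inverse recording error. In this range, the worst-case loss vanishes exactly when the fraction of training skipped is negligible next to the fraction of data kept. The results concern recovery of full-training scores, not accuracy after retraining.

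## 1 Introduction

Many pruning scores are computed from the predictions a model makes during training. They are expensive, because the model must be trained on all the data before any example is removed.

Cho et al. (2025) reduce this cost by scoring early. They aim to find, from the start of a run, the examples that would receive a high Dyn-Unc score (He et al., 2024) over the whole run. Their DUAL score multiplies prediction uncertainty by example difficulty. They prove that, for a linear model on two points, this factor makes the score of a single window prefer the support vector sooner. This leaves a natural question. Could a better function of the early predictions let us stop much earlier still?

We answer this question in the worst case for logistic regression under full-batch gradient descent. Let $\delta$ be the skipped fraction of the total step size and $\rho$ the kept fraction of the data. The *regret* of a rule is the full-training score it loses per kept example. Under the conditions of Section 3, which include a small positive recording error, the best achievable regret satisfies

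$$
c\,\min\{1,\sqrt{\delta/\rho}\}\;\le\;\mathrm{Reg}^*\;\le\;C\sqrt{\delta/\rho}.
$$

The upper bound comes from simply truncating the score. The lower bound covers every randomized rule that reads the early trajectories of all examples. For $\delta\le\rho$, no such rule beats truncation by more than a constant factor. For $\delta\ge\rho$, all of them have regret bounded away from zero. Thus **the more data is pruned, the less training can be skipped**.

The recording error may be very small. With a fixed step size and fixed $\delta$ and $\rho$, the lower bound holds for errors of $\exp(-T^{1/25})$ over $T$ epochs. The same construction shows that late forgetting events cannot be anticipated much better than by chance.

## 2 Related Works

**Scores from training dynamics.** Forgetting (Toneva et al., 2018), data maps (Swayamdipta et al., 2020) and Dyn-Unc (He et al., 2024) summarize a complete run. EL2N (Paul et al., 2021) and DUAL (Cho et al., 2025) use its beginning. Cho et al. (2026) choose the scoring epoch by validation. The two-point theorem of Cho et al. (2025) is the closest earlier guarantee. It compares two particular scores, whereas we bound all rules on $n$ points. We know of no earlier lower bound for this problem.

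**Limits of pruning.** Ayed and Hayou (2023) show that thresholding a score can fail at high compression because it shifts the distribution. Inane et al. (2026) show that competing with the subset of least population risk can require a validation set much larger than the training set. Neither result concerns the stopping time. Our target is determined by the training set, and finishing the run reveals it.

**Techniques.** Examples that stay dormant and act late appear in large-step constructions for logistic regression (Meng et al., 2024). Wen et al. (2026) similarly use a coordinate that stays exponentially small before a late pulse. Jenkinson Alvarez (2026) constructs logistic datasets whose losses share finitely many derivatives at zero but respond differently to new data. Matching moments to hide a parameter is classical in minimax statistics (Lepski et al., 1999; Wu and Yang, 2016). We also use nonexpansiveness of gradient steps, as in Hardt et al. (2016). Our contribution is a construction that hides a chosen subset throughout a small-step run and then moves it as far as the dynamics permit, up to a constant.

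## 3 Main Results

### 3.1 Preliminaries

We absorb the binary labels into the inputs $x_1,\dots,x_n\in\mathbb R^d$ and assume $\|x_i\|\le1$. Training follows

$$
L(w)=\frac1n\sum_{i=1}^n\log\big(1+e^{-\langle w,x_i\rangle}\big),\qquad w_0=0,\qquad w_{t+1}=w_t-\eta_t\nabla L(w_t)
$$

for $T$ epochs, with any fixed schedule $0<\eta_t\le1$. Put $\tau_t=\sum_{u<t}\eta_u$ and $\tau=\tau_T$. The prediction for example $i$ is $p_t(i)=\sigma(\langle w_t,x_i\rangle)$, where $\sigma(y)=(1+e^{-y})^{-1}$.

Fix a window length $J\ge2$. Let $\bar p_u(i)$ and $U_u(i)$ be the mean and sample standard deviation of $p_{u-J+1}(i),\dots,p_u(i)$, and define

$$
D_t(i)=\sum_{u=J}^{t}\psi(\bar p_u(i))\,U_u(i).
$$

The choice $\psi\equiv1$ gives Dyn-Unc, and $\psi(p)=1-p$ gives DUAL. All our results hold for both. We sum over windows instead of averaging. This preserves rankings and keeps the score of a steadily learned example of constant order.

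Fix a stopping epoch $T_0<T$ and a budget $k$, and set

$$
\delta=1-\tau_{T_0}/\tau,\qquad \rho=k/n.
$$

An *$\varepsilon$-accurate record* lists every logit $\langle w_t,x_i\rangle$ with $t\le T_0$, each with error at most $\varepsilon$. An *early rule* is any randomized map from records to sets $\mathcal S\subseteq[n]$ of size $k$. It may know all parameters above, but it does not see the inputs. DUAL pruning, with or without Beta sampling, is an early rule. The regret of a rule is

$$
\mathrm{Reg}=\frac1k\Big(\max_{|\mathcal B|=k}\sum_{i\in\mathcal B}D_T(i)-\mathbb E\sum_{i\in\mathcal S}D_T(i)\Big).
$$

We write $\mathrm{Reg}^*$ for the infimum over rules of the supremum over datasets and $\varepsilon$-accurate records.

### 3.2 A Guarantee for Truncated Scores

The *truncated rule* computes $D_{T_0}$ from the record and keeps the top $k$ examples.

**Theorem 3.1.** *Suppose $\delta\le1/2$ and $\tau\ge4J$, and let $\delta_+=\delta+J/\tau$. On every dataset and every $\varepsilon$-accurate record, the truncated rule satisfies*

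$$
\mathrm{Reg}\le J\min\Big\{\sqrt{\delta_+/\rho},\ \delta_+\sqrt\tau\Big\}+2T\varepsilon .
$$

The reason is that moving predictions uses up squared gradient norm, and only $O(1/\tau)$ of it remains late in training. The proof is in Appendix A.

### 3.3 A Lower Bound for Every Early Rule

**Assumption 3.2.** We have $0<\varepsilon\le1$, $n\ge\sqrt\tau$, and $\tau\ge C_J$ for a sufficiently large constant depending only on $J$. With $m=\lceil3\log(T/\varepsilon)\rceil$, both $\delta$ and $\rho$ lie in $[m^{12}/\sqrt\tau,\ 1/2]$.

**Theorem 3.3.** *There is $c_J>0$ such that, under Assumption 3.2, every early rule has*

$$
\mathrm{Reg}\ge c_J\min\{1,\sqrt{\delta/\rho}\}
$$

*on some linearly separable dataset in $\mathbb R^4$ and some $\varepsilon$-accurate record of it.*

Assumption 3.2 gives $J/\tau\le\delta$. If also $\varepsilon\le T^{-2}$, then $2T\varepsilon\le\delta$. The two theorems therefore combine as follows.

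**Corollary 3.4.** *Under Assumption 3.2 with $\varepsilon\le T^{-2}$,*

$$
c_J\min\{1,\sqrt{\delta/\rho}\}\le \mathrm{Reg}^*\le2J\sqrt{\delta/\rho}.
$$

*For fixed $J$ and within this range, $\mathrm{Reg}^*=\Theta(\sqrt{\delta/\rho})$ when $\delta\le\rho$, and $\mathrm{Reg}^*\to0$ if and only if $\delta/\rho\to0$.*

The idea of the construction is as follows. Two large groups, the *probes* and the *clocks*, drive the weights along a curve at speed about $\tau^{-1/2}$. A hidden subset of the probes has an extra feature, whose weight stays almost zero. A few *wall* examples have this feature too, but their contributions to its gradient cancel to high order. Before the cancellation fails, a small group of *lifters* raises the wall logits until their gradients are negligible.

After the record ends, the curve brings one wall back to the decision boundary. That wall deflects the weights into the extra coordinate, which moves the predictions of the hidden probes. Appendix B gives the full proof.

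**Remark.** The lower limit on $\delta$ is optimal up to the factor $m^{12}$ for obtaining constant regret. By Theorem 3.1, regret vanishes for every $\rho$ if $\tau\to\infty$, $\delta\sqrt\tau\to0$ and $T\varepsilon\to0$. We have not optimized the exponent or the constants, so Theorem 3.3 should be read asymptotically.

## 4 Implications

### 4.1 Learning Rate Schedules

Let $f=1-T_0/T$ be the fraction of *epochs* skipped. Within the range of Corollary 3.4, summing the step sizes gives the following conditions.

| Schedule $\eta_t$ | $\delta$, up to $O(1/T)$ | $\mathrm{Reg}^*\to0$ exactly when |
|---|---|---|
| $1$ | $f$ | $f=o(\rho)$ |
| $1-t/T$ | $f^2$ | $f=o(\rho^{1/2})$ |
| $(1+\cos(\pi t/T))/2$ | $f-\sin(\pi f)/\pi$ | $f=o(\rho^{1/3})$ |

Cho et al. (2025) score ImageNet at epoch 60 of a 90-epoch cosine schedule. This skips a third of the epochs but only about $5.8\%$ of the total step size. Our theorems do not cover their networks, but they suggest reporting $\delta$ together with $f$.

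### 4.2 Late Forgetting

Let $F$ be the set of examples that are classified correctly at epoch $T_0$ and misclassified at some later epoch.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Suppose Assumption 3.2 holds with $J=2$, and $\rho\le c\delta$. Then there is a distribution over separable datasets in $\mathbb R^4$, with $\varepsilon$-accurate records, such that $k/5\le|F|\le k$ and every early rule satisfies*

$$
\mathbb E\,\frac{|F\cap\mathcal S|}{|F|}\le\frac{4\rho}3+\frac{30}m .
$$

After a full run, all of $F$ can be kept within the budget. Random pruning keeps a fraction $\rho$ of it on average. The proof is in Appendix B.5.

### 4.3 Comparison with the Squared Loss

Convex training is not always this hard to forecast. For the squared loss with a constant step size $\eta\le1$, the residual vector is $(I-\eta XX^\top/n)^t\mathbf 1$. This matrix has eigenvalues in $[0,1]$. For an integer $1\le r\le1/\delta$, the $r$-th backward difference at epoch $T$, with lag $\delta T$, has root mean square at most

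$$
\max_{0\le y\le1}y^{1/\delta-r}(1-y)^r\le(r\delta)^r.
$$

Classical polynomial extrapolation therefore predicts the final outputs with error $(r\delta)^r+2^r\varepsilon$. A shorter lag gives the same bound at any other unobserved epoch.

For the logistic loss, take $\rho=1/2$ in Appendix B.4. At one unobserved epoch, a constant fraction of the logits is shifted by $\Omega(\sqrt\delta)$, with signs independent of the record. Every forecast then has root mean square error $\Omega(\sqrt\delta)$.

## 5 Conclusion

For full-batch logistic regression in the range of Corollary 3.4, truncation is an order-optimal way to anticipate Dyn-Unc or DUAL when $\delta\le\rho$. When $\delta\ge\rho$, no early rule has vanishing worst-case regret. Stronger guarantees in this setting need assumptions on the data or information beyond the recorded predictions.

The lower bound does not cover exact records or minibatch noise, and it makes no claim about accuracy after retraining. The exact order of the regret for $\delta\gg\rho$ also remains open.

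## A Theoretical Results: The Upper Bound

### A.1 Basic Estimates

The loss $L$ is convex and $1/4$-smooth, and it remains so if some summands are deleted. Every such function $\Phi$ satisfies (Nesterov, 2004, Theorem 2.1.5)

$$
\|\nabla\Phi(w)-\nabla\Phi(w')\|^2\le\tfrac14\langle w-w',\nabla\Phi(w)-\nabla\Phi(w')\rangle. \tag{1}
$$

In particular, $w\mapsto w-\eta\nabla\Phi(w)$ is nonexpansive for $0<\eta\le1$. Write $g_t=\nabla L(w_t)$, so that $\|g_t\|\le1$, and let

$$
V_t(i)=\sum_{u=t}^{T-1}|p_{u+1}(i)-p_u(i)|.
$$

**Lemma A.1.** *The path $(w_t)_{t\le T}$ has length at most $\sqrt\tau$. For $1\le t\le T$,*

$$
\|g_t\|^2\le\frac1{\tau_t},\qquad \frac1n\sum_iV_t(i)^2\le\frac{\tau-\tau_t}{4\tau_t}.
$$

*Proof.* Let $I_u=\langle w_{u+1}-w_u,g_{u+1}-g_u\rangle$. Since $\sigma$ is increasing and $1/4$-Lipschitz,

$$
I_u=\frac1n\sum_i\langle w_{u+1}-w_u,x_i\rangle\big(p_{u+1}(i)-p_u(i)\big)\ge\frac4n\sum_i\big(p_{u+1}(i)-p_u(i)\big)^2.
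$$

By (1),

$$
\|g_u\|^2-\|g_{u+1}\|^2=2I_u/\eta_u-\|g_{u+1}-g_u\|^2\ge I_u/\eta_u .
$$

So the gradient norm is nonincreasing. Smoothness gives $\sum_u\eta_u\|g_u\|^2\le\frac87\log2<1$. This yields the bound on $\|g_t\|$ and, by Cauchy–Schwarz, the bound on the length. Finally, Cauchy–Schwarz and telescoping give

$$
\frac1n\sum_iV_t(i)^2\le(\tau-\tau_t)\sum_{u=t}^{T-1}\frac{I_u}{4\eta_u}\le\frac{\tau-\tau_t}4\|g_t\|^2.\qquad\square
$$

**Lemma A.2.** *For each example $i$:*

*(a) $D_T(i)\le JV_0(i)$, and $0\le D_T(i)-D_t(i)\le JV_{t-J}(i)$ for $J\le t\le T$.*

*(b) If its logit stays in $[-3,3]$ through epoch $t'$, then for $J-1\le t\le t'$,*

$$
D_{t'}(i)-D_t(i)\ge\frac{|\langle w_{t'}-w_t,x_i\rangle|}{625J}.
$$

*(c) Changing each of its logits by at most $\varepsilon'$ changes $D_t(i)$ by at most $T\varepsilon'$.*

*Proof.* The variance of a window is the sum of its squared pairwise differences divided by $J(J-1)$. Hence $U_u$ is at most the range of the window and at least $|p_u-p_{u-1}|/J$.

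Part (a) follows because each increment lies in fewer than $J$ windows. For (b), both $\sigma'$ and $1-\sigma$ are at least $1/25$ on $[-3,3]$. For (c), a window mean changes by at most $\varepsilon'/4$. The standard deviation is a seminorm, so it changes by at most $\varepsilon'/2$. Both factors of each summand lie in $[0,1]$. $\square$

### A.2 Proof of Theorem 3.1

Let $t=T_0-J$. Then $\tau_t\ge\tau/4$ and $\tau-\tau_t\le\delta_+\tau$. Lemma A.1 gives $\frac1n\sum_iV_t(i)^2\le\delta_+$. Its gradient bound also gives $V_t(i)\le\delta_+\sqrt\tau$ for every $i$. By Cauchy–Schwarz and Lemma A.2(a), every set $\mathcal B$ of size $k$ satisfies

$$
\frac1k\sum_{i\in\mathcal B}\big(D_T(i)-D_{T_0}(i)\big)\le J\min\Big\{\sqrt{\delta_+/\rho},\ \delta_+\sqrt\tau\Big\}.
$$

By Lemma A.2(c), the output $\mathcal S$ of the truncated rule satisfies

$$
\sum_{i\in\mathcal B}D_{T_0}(i)\le\sum_{i\in\mathcal S}D_{T_0}(i)+2kT\varepsilon\le\sum_{i\in\mathcal S}D_T(i)+2kT\varepsilon.
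$$

Combining the two inequalities proves the theorem. $\square$

## B Theoretical Results: The Lower Bounds

We work under Assumption 3.2. Fix the constants

$$
\kappa=10^{-4}J^{-2},\qquad K=7/\kappa,\qquad c_0=\frac1{1000K^2},\qquad h_0=\Big(\frac{c_0}{10^5J^2}\Big)^2 .
$$

Note that $h_0\le1/(120K)$. Put $R=\sqrt\tau$. The construction has one parameter $h\in[h_0m^{12}/R,\ h_0]$, and we set

$$
M=hR,\qquad \varphi=\frac1{R\sqrt{h\rho}}.
$$

We have $R,k\ge m^{12}$, $M\ge h_0m^{12}$, and $\tau e^{-m}\le\varepsilon/T^2$. Since $m\ge3\log\tau$, a large $C_J$ makes $m$ exceed any given constant depending on $J$. We use this freely below.

### B.1 The Datasets

**The curve.** Let $Y'=\sigma(-Y)$ with $Y(0)=0$. On $[0,1]$ we have $0\le Y\le1/2$, so

$$
Y''=-\sigma(Y)\sigma(-Y)^2\in[-1/8,-1/18].
$$

Define

$$
\theta=\frac{\kappa^2Y(1-h)}{Y(\kappa^2(1-h))},\qquad G(s)=Y(s)-\frac{\theta}{\kappa^2}Y(\kappa^2s).
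$$

Concavity of $Y$ gives $0<\theta\le1$, and therefore $G''\le-1/18+\kappa^2/8\le-1/20$. The function $G(s)+s(s-1+h)/40$ is thus concave, and it vanishes at $0$ and $1-h$. It follows that

$$
G\ge0\ \text{ on }[0,1-h],\qquad G\le-h/160\ \text{ on }[1-h/2,1]. \tag{2}
$$

**The nodes.** For $0\le j<2m$, take the rescaled Chebyshev points

$$
\nu_j=\frac{1-\cos(\pi j/m)}{1-\cos(\pi/m)}.
$$

Then $\nu_0=0$, and $1\le\nu_j\le m^2$ for $j\ge1$. The power $\nu_j^l$ is a trigonometric polynomial of degree $l$ in $\pi j/m$, while $(-1)^j$ has frequency $m$. By orthogonality,

$$
\sum_{j=0}^{2m-1}(-1)^j\nu_j^l=0\qquad(0\le l<m). \tag{3}
$$

**The examples.** Write $z$ and $q$ for the third and fourth coordinates of $w\in\mathbb R^4$. We divide the indices into four fixed groups.

- *Lifters* are $\lceil4nm^{11}/R\rceil$ copies of $(0,0,m^{-4},0)$.
- *Clocks* are $\lceil n/8\rceil$ copies of $b=(0,\kappa/(R\sqrt{f_b}),0,0)$, where $f_b$ is their fraction of the data.
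- *Walls* are $\lceil nm^3/R\rceil$ copies of each of the vectors $v_0,\dots,v_{2m-1}$ defined below. Each $v_j$ makes up a fraction $\omega\in[m^3/R,2m^3/R]$ of the data.
- *Probes* are all remaining examples, with fraction $f_a$. Let $a=(1/(R\sqrt{f_a}),0,0,0)$. Choose disjoint sets $Q_+,Q_-$ of $\lfloor k/4\rfloor$ probes each, uniformly at random. The *hidden* probes in $Q_\pm$ equal $a\pm(0,0,0,\varphi)$. The other, *plain* probes equal $a$.

The walls and lifters together number at most $6nm^{11}/R\le6k/m\le k/4$. Hence $f_a\ge3/4$, $\|a\|\le2/R$ and $\|b\|\le3\kappa/R$. Also $\varphi\le h_0^{-1/2}m^{-12}\le1/2$.

Define the linear functionals

$$
B(w)=\frac{R\langle w,b\rangle}{m^3\kappa^2},\qquad A(w)=\frac{R\langle w,a\rangle+z}{m^3}-\theta B(w),
$$

and specify the walls by

$$
\langle w,v_j\rangle=A(w)+\nu_jB(w)+(-1)^jm^{-3}q.
$$

Then

$$
\|B\|\le Km^{-3},\qquad \|v_j\|\le K(1+\nu_j)m^{-3}\le2K/m. \tag{4}
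$$

So all examples have norm at most one. The vector $(1,\kappa/3,1,0)$ has $A,B>0$ and $q=0$, and it separates the dataset.

As a multiset, the dataset is the same for every choice of $Q_\pm$. **The iterates $w_t$ therefore do not depend on this choice.**

### B.2 The Trajectory without Walls

Split $L=L_{\rm free}+L_{\rm wall}$, where $L_{\rm wall}$ contains the wall terms and both parts keep the factor $1/n$. Let $\bar w_t$ be gradient descent on $L_{\rm free}$ from zero, and put $s_t=\tau_t/\tau$. The hidden probes cancel, so $\bar q_t=0$.

**Lemma B.1.** *For all $t\le T$:*

*(a) Both $\langle\bar w_t,a\rangle$ and $\kappa^{-2}\langle\bar w_t,b\rangle=m^3B(\bar w_t)/R$ lie in $[s_t/3,s_t/2]$.*

*(b) $|m^3A(\bar w_t)-RG(s_t)-\bar z_t|\le1$.*

*(c) $0\le\bar z_t\le m^5$, and $\bar z_t\ge m^4$ whenever $\tau_t\ge R/m^3$.*

*Proof.* The probe, clock and lifter logits evolve independently, each according to

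$$
y_0=0,\qquad y_{t+1}=y_t+\alpha\eta_t\sigma(-y_t).
$$

The rate $\alpha$ is $1/\tau$ for probes, $\kappa^2/\tau$ for clocks, and in $[4m^3/R,1]$ for lifters. The first two logits stay in $[0,1/2]$, where $\sigma(-y)\in[1/3,1/2]$. This proves (a).

For probes and clocks, the recursion is the Euler scheme for $Y$. Its update map is $1$-Lipschitz, and its local error is at most $(\alpha\eta_t)^2/16$. Thus $|y_t-Y(\alpha\tau_t)|\le\alpha^2\tau/16$. The resulting error in (b) is at most $R(1+\kappa^2)/(16\tau)\le1$.

For lifters, $y_t=m^{-4}\bar z_t$. Since $\sigma(-1)>1/4$, we have $y_t\ge\min\{1,m^3\tau_t/R\}$. Also

$$
e^{y_{t+1}}\le e^{y_t}\exp(\eta_te^{-y_t})\le e^{y_t}+2\eta_t,
$$

so $y_t\le\log(1+2\tau)\le m$. This proves (c). $\square$

### B.3 The Hidden Coordinate

Let $T_1$ be the last epoch with $s_{T_1}\le1-h$. Then $\tau-\tau_{T_1}\le h\tau+1\le2h\tau$, so $s_{T_1}\ge1/2$. By Lemma A.1,

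$$
\|g_t\|\le2/R\quad(t\ge T_1),\qquad \sum_{t=T_1}^{T-1}\|w_{t+1}-w_t\|\le4M. \tag{5}
$$

We first show that the fourth coordinate stays below the recording error until $T_1$.

**Lemma B.2.** *For $t\le T_1$, we have $\|w_t-\bar w_t\|\le17K$ and $|q_t|\le\varepsilon/T^2$.*

*Proof.* Call an epoch $t$ *initial* if $\tau_t<R/m^3$. The initial step sizes sum to at most $2R/m^3$. At any other epoch $t\le T_1$, (2) and Lemma B.1 give

$$
\langle\bar w_t,v_j\rangle\ge A(\bar w_t)\ge m-1\qquad\text{for all }j. \tag{6}
$$

Nonexpansiveness of the gradient step for $L$ gives

$$
\|w_{t+1}-\bar w_{t+1}\|\le\|w_t-\bar w_t\|+\eta_t\|\nabla L_{\rm wall}(\bar w_t)\|.
$$

By (4), the wall gradient always has norm at most $4K\omega\le8Km^3/R$. The initial epochs thus contribute at most $16K$. By (6), the others contribute at most $\tau e^{1-m}\le1$. This proves the first claim.

Let $w_t^\circ$ be $w_t$ with its fourth coordinate set to zero. The hidden probes cancel at this point, so

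$$
\Gamma_t:=\partial_qL(w_t^\circ)=-\frac{\omega}{m^3}\sum_{j=0}^{2m-1}(-1)^j\sigma\big(-A(w_t)-\nu_jB(w_t)\big).
$$

Since $0\le\partial_q^2L\le1/4$, the mean value theorem gives $|q_{t+1}|\le|q_t|+\eta_t|\Gamma_t|$. It suffices to prove $|\Gamma_t|\le e^{-m}$ for $t\le T_1$.

If $t$ is not initial, (4) and (6) give $\langle w_t^\circ,v_j\rangle\ge m-1-34K^2/m\ge m-2$. As $2m\omega\le1$, we get $|\Gamma_t|\le m^{-3}e^{2-m}\le e^{-m}$.

If $t$ is initial, Lemma B.1(a) and (4) give

$$
m^3|B(w_t)|\le Rs_t/2+17K^2\le1+17K^2.
$$

Hence $|\nu_jB(w_t)|\le1/2$ for every $j$. On the strip $|\operatorname{Im}\zeta|\le\pi/2$ we have $\operatorname{Re}(1+e^{-\zeta})\ge1$, so $\sigma$ is analytic there and $|\sigma|\le1$. By Cauchy's estimate, its $l$-th Taylor coefficient at any real point is at most $(2/\pi)^l$ in absolute value. Expand each summand of $\Gamma_t$ around $-A(w_t)$. The terms of degree below $m$ cancel by (3), which leaves

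$$
|\Gamma_t|\le\frac{2m\omega}{m^3}\sum_{l\ge m}\pi^{-l}\le e^{-m}.\qquad\square
$$

Next we show that this coordinate becomes large before training ends.

**Lemma B.3.** *There is an epoch $t\in(T_1,T]$ with $|q_t|\ge c_0M$.*

*Proof.* We first check that only the wall $v_0$ matters after $T_1$. For $t\ge T_1$, Lemma B.2 and (5) give $\|w_t-\bar w_{T_1}\|\le5M$. For $j\ge1$, use Lemma B.1(a), (4) and (6) to obtain

$$
m^3\langle w_t,v_j\rangle\ge\nu_jR/6-10K\nu_jM=\nu_jR\,(1/6-10Kh)\ge R/12\ge m^4.
$$

So the contributions of these walls to all updates from $T_1$ on have total norm at most $\tau e^{-m}\le1$.

Suppose now that $|q_t|<c_0M$ throughout $[T_1,T]$. The total contribution of $v_0$ to the fourth coordinate is

$$
P=\frac{\omega}{m^3}\sum_{t=T_1}^{T-1}\eta_t\,\sigma(-\langle w_t,v_0\rangle).
$$

With $y=\langle w_t,a\rangle$, the hidden probes contribute to $\partial_qL(w_t)$ at most

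$$
\frac{\rho\varphi}4\,\big|\sigma(-y-\varphi q_t)-\sigma(-y+\varphi q_t)\big|\le\frac{\rho\varphi^2|q_t|}8=\frac{|q_t|}{8h\tau}
$$

in absolute value. Over the remaining steps, they move $q$ by at most $c_0M/4$. Summing the updates of $q$ gives

$$
P\le|q_T|+|q_{T_1}|+c_0M/4+1\le2c_0M. \tag{7}
$$

Nonexpansiveness of the gradient step for $L_{\rm free}$ gives

$$
\|w_{t+1}-\bar w_{t+1}\|\le\|w_t-\bar w_t\|+\eta_t\|\nabla L_{\rm wall}(w_t)\|.
$$

Since $\|v_0\|\le Km^{-3}$, it follows that for all $t\in[T_1,T]$,

$$
\|w_t-\bar w_t\|\le17K+KP+1\le3c_0KM.
$$

Whenever $s_t\ge1-h/2$, (2) and Lemma B.1 now imply

$$
m^3\langle w_t,v_0\rangle\le-\frac M{160}+m^5+1+\frac{3M}{1000}<0.
$$

The step sizes at these epochs sum to at least $h\tau/2-1\ge h\tau/4$. Therefore

$$
P\ge\frac1R\cdot\frac{h\tau}4\cdot\frac12=\frac M8,
$$

which contradicts (7). $\square$

Let $t_*$ be the first epoch given by Lemma B.3, and put

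$$
\Delta=\varphi c_0M=c_0\sqrt{h/\rho}.
$$

At epoch $t_*$, the logits of $Q_+$ and $Q_-$ lie on opposite sides of the plain logit, each at distance at least $\Delta$. By Lemma A.1, the plain logit always satisfies $|\langle w_t,a\rangle|\le2$.

**The record.** Suppose $h\le\delta$, so that $T_0\le T_1$. Give the rule the numbers $\langle w_t^\circ,x_i\rangle$ for $t\le T_0$. By Lemma B.2, this record is $\varepsilon$-accurate. It does not depend on $Q_\pm$, so $\mathcal S$ is independent of $Q_\pm$. There are at least $3n/4$ probes, and hence

$$
\mathbb E|Q_\pm\cap\mathcal S|\le\frac{4\rho}3|Q_\pm|. \tag{8}
$$

### B.4 Proof of Theorem 3.3

Take $h=h_0\min\{\delta,\rho\}$. Then

$$
\Delta=c_0\sqrt{h_0}\,\min\{1,\sqrt{\delta/\rho}\}\le\frac12,\qquad \frac1T\le h\le\frac{\sqrt{h_0}}{c_0}\Delta=\frac{\Delta}{10^5J^2}.
$$

By (5) and the minimality of $t_*$, we have $\varphi|q_t|\le\Delta+1/R\le1$ for $t\le t_*$. All probe logits therefore stay in $[-3,3]$ through $t_*$, and Lemma A.2(b) applies.

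**Hidden probes outscore plain probes.** Let $i$ be hidden and $i'$ plain. By (5), the plain logit changes by at most $8h$ after $T_1$. So the logit of $i$ changes by at least $\Delta-9h\ge\Delta/2$ between $T_1$ and $t_*$. Lemma A.2(a,b) gives

$$
D_T(i)-D_{T_1}(i)\ge\frac{\Delta}{1250J},\qquad D_T(i')-D_{T_1}(i')\le J\cdot\frac14\cdot\frac2R\,(4M+J)\le3Jh.
$$

Lemmas A.2(c) and B.2 give $|D_{T_1}(i)-D_{T_1}(i')|\le1/T\le h$. Consequently,

$$
D_T(i)-D_T(i')\ge\frac{\Delta}{1250J}-4Jh\ge\frac{\Delta}{2000J}. \tag{9}
$$

**Plain probes outscore clocks.** Lemmas B.1(a) and B.2 give

$$
\langle w_{T_1}-w_{J-1},a\rangle\ge\frac16-\frac{34K+2J}R\ge\frac18.
$$

So a plain probe has final score at least $1/(5000J)$. By Lemmas A.1 and A.2(a), a clock has final score at most $J\|b\|R/4\le J\kappa=1/(10^4J)$.

**Exchanging examples.** Let $Q=Q_+\cup Q_-$, so that $2k/5\le|Q|\le k/2$. At most $k/4$ members of $\mathcal S$ are walls or lifters. The number of plain probes and clocks in $\mathcal S$ is therefore at least

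$$
3k/4-|Q\cap\mathcal S|\ge|Q\setminus\mathcal S|.
$$

Replace $|Q\setminus\mathcal S|$ of them by the members of $Q\setminus\mathcal S$. By (9), each replacement gains at least $\Delta/(2000J)$. By (8) and $\rho\le1/2$, we have $\mathbb E|Q\setminus\mathcal S|\ge2k/15$. The regret, averaged over $Q_\pm$, is thus at least

$$
\frac{\Delta}{15000J}=\frac{c_0\sqrt{h_0}}{15000J}\min\{1,\sqrt{\delta/\rho}\}.
$$

Some choice of $Q_\pm$ has regret at least this large. $\square$

### B.5 Proof of Theorem 4.1

Take $h=h_0\delta$ and $c=c_0^2h_0/9$, so that $\Delta\ge3$. For $T_0\le t\le T$, Lemma B.2 and (5) give

$$
\|w_t-\bar w_{\min\{t,T_1\}}\|\le5M.
$$

Since $s_{T_0}\ge1/2$, Lemma B.1(a) shows that throughout this interval the plain logit is at least $1/6-10h>0$. Likewise, the clock logit is at least $\kappa^2/6-15\kappa h>0$. So $F$ contains only hidden probes, walls and lifters, and $|F|\le k$.

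At epoch $T_0$, every hidden probe has logit at least $1/6-10h-T^{-2}>0$. At epoch $t_*$, one of $Q_+$ and $Q_-$ has logit at most $2-\Delta<0$. Hence $|F|\ge\lfloor k/4\rfloor\ge k/5$.

The hidden part of $F$ is $Q_+$, $Q_-$ or their union. Which case occurs is determined by the iterates, so it does not depend on the random choice, and neither does $|F|$. By (8), the rule keeps at most a fraction $4\rho/3$ of this part in expectation. The rest of $F$ has at most $6k/m\le30|F|/m$ members. $\square$
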